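# Probabilities of Causation from Separate Tables of Many Weak Independent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sharp bounds on the probabilities of causation when a study is stratified by one covariate at a time and the full cross-classification is not available. If the dependence among the covariates is unknown, weak covariates add almost nothing to the Tian-Pearl bounds, however many they are. We show that their information accumulates if they are mutually independent. Provided that every covariate is weak and the tables stay away from the boundary of what is feasible, the sharp bounds are approximated by those of a Gaussian problem that depends on the tables only through a mean vector and one covariance matrix. For $k$ covariates of comparable strength the error is of order $k^{-1/2}$, and this order cannot be improved. For a randomized experiment, we give closed-form bounds for the Gaussian problem, which are exact under explicit conditions. Separate tables can refute the no-prevention assumption even when no table contains a negative risk difference.

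## 1 Introduction

Whether an exposure was responsible for an outcome is a question that population data usually answer only with an interval. Pearl (2000) formalized the question through the probabilities of necessity ($PN$), of sufficiency ($PS$), and of necessity and sufficiency ($PNS$). Tian and Pearl (2000) found their sharp bounds. Kuroki and Cai (2012) narrowed these bounds by calculating them within the strata of observed covariates and averaging. Related stratified bounds are given by Dawid et al. (2017), Kallus (2022) and Mueller et al. (2022).

To use several covariates in this way, we must cross-classify the subjects by all of them. Reports rarely contain such a table. A clinical trial gives one table for age and another for sex, and a genetic study gives one table for each variant. Li et al. (2023) used such tables to bound conditional mean outcomes. For the probabilities of causation, the closest work is Xie and Li (2026, Corollary 3.2). They combine separate tables in a linear program whose size is exponential in the number of covariates. With up to six covariates, their simulations show a small gain over the best single table. Their program leaves the dependence among the covariates unrestricted.

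We ask what the separate tables imply when the covariates are known to be independent, as unlinked variants may be. In particular, can many covariates narrow the bounds when each of them is useless alone, and by exactly how much?

Our main idea is to replace all the covariates by one Gaussian vector of fixed dimension. We prove that, for weak independent covariates and under a margin condition, this replacement changes the sharp bounds only by an error of the size of a single standardized covariate effect. The result covers experimental data alone and in combination with observational data. In a randomized experiment, the $k$ tables are thereby reduced to five numbers.

Parts of this picture are known in other settings. For a single binary outcome and fair binary covariates, the tables are the Chow parameters (Chow, 1961), and deciding whether they are feasible is #P-hard (Gopalan et al., 2015). A Gaussian limit on the size of small Chow parameters is also known (O'Donnell, 2014, Chapter 5). Feasibility of such tables for independent variables is studied by Gutmann et al. (1991) and He et al. (2021). Our contribution is a two-sided approximation, at the optimal rate, for the joint distribution of potential outcomes. The harder direction is to build, from any solution of the Gaussian problem, a population that reproduces every table exactly.

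Section 2 fixes the notation. Section 3 states the approximation, solves the Gaussian problem for a randomized experiment, and treats strong and dependent covariates. Section 4 gives a numerical example, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminary

Let $X$ be a binary exposure ($x=1$, $x'=0$) and $Y$ a binary outcome ($y=1$, $y'=0$). The potential outcomes $Y_x$ and $Y_{x'}$ satisfy consistency, and $y_x$ denotes the event $Y_x=y$. The probabilities of causation are

$$PN=P(y'_{x'}\mid x,y),\qquad PS=P(y_x\mid x',y'),\qquad PNS=P(y_x,y'_{x'}).$$

We consider two designs. In each, a subject has an unobserved type $R$, and the data determine the means of a vector $V\in\{0,1\}^d$ which is a function of $R$.

- **Design E** (experimental data): $R=V=(Y_x,Y_{x'})$, and $d=2$.
- **Design EO** (experimental and observational data): $R=(X,Y_x,Y_{x'})$, $V=(Y_x,\,Y_{x'},\,X,\,XY_x,\,(1-X)Y_{x'})$, and $d=5$.

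The $PNS$ is a linear function of the distribution of $R$. In Design EO, so are the $PN$ and the $PS$, because the data fix their denominators $P(x,y)$ and $P(x',y')$, which we assume positive. In Design E, we have $PN=PNS/P(y_x)$ if the exposure is independent of $(Y_x,Y_{x'})$.

Let $S_1,\dots,S_k$ be covariates that are not affected by $X$. Each has finitely many levels, all of positive probability. The *table* of $S_i$ consists of $P(S_i=s)$ and $E(V\mid S_i=s)$ for every $s$. We treat these probabilities as known, and put

$$\mu=E(V),\qquad \xi_i(s)=E(V\mid S_i=s)-\mu,\qquad \Sigma=\sum_{i=1}^k E\{\xi_i(S_i)\xi_i(S_i)^\top\}. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $K$ for the convex hull of the possible values of $V$. Distances between distributions of $R$ are in total variation. Finally, $G$ is a standard normal vector in $\mathbb R^d$, and $\phi$ and $\Phi$ are the univariate standard normal density and distribution function.

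## 3 Nonparametric bounds based on separate stratification

### 3.1 Formulation

First, suppose that nothing is known about the dependence among the covariates.

**Proposition 1.** *Suppose that the tables come from some population. In Design E, the sharp bounds on the $PNS$ are the intersection of the $k$ stratified bounds obtained from single tables. In Design EO, the same holds for each of $P(x,y_x,y'_{x'})$ and $P(x',y_x,y'_{x'})$, and hence for the $PN$ and the $PS$. The sharp bounds on the $PNS$ are then the sum of these two intersections.*

To see this, suppose that a distribution of $R$ is compatible with each table separately. It is then compatible with all of them, since we can draw $S_1,\dots,S_k$ independently given $R$. In Design E, this distribution is determined by $\mu$ and the $PNS$. In Design EO, it is determined by $\mu$ and the two probabilities in the statement. A single table allows these two to vary independently over intervals, because $Y_x$ and $Y_{x'}$ can be coupled freely in each cell of $(S_i,X)$. This proves the proposition.

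Thus, when all the $\xi_i$ are uniformly small, the sharp bounds are close to the Tian-Pearl bounds, whatever the value of $k$.

From now on, we assume that $S_1,\dots,S_k$ are mutually independent. Let $\Pi$ be the set of distributions of $R$ over all joint distributions of $(R,S_1,\dots,S_k)$ that satisfy this assumption and reproduce the tables. The sharp bounds are the extremes over $\Pi$. No restriction is placed on interactions among the covariates. Direct computation of these bounds is a linear program with at least $2^k$ variables.

We compare $\Pi$ with a set whose definition does not involve $k$. For a $d\times d$ matrix $B$, let $\Gamma(B)$ be the set of distributions of $R$ over all joint distributions of $(R,G)$ such that

$$E(V)=\mu,\qquad E(VG^\top)=B. \tag{2}$$

We call the extremes over $\Gamma(\Sigma^{1/2})$ the *Gaussian bounds*.

### 3.2 Gaussian approximation of the sharp bounds

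We use two conditions, with constants $\delta>0$ and $0<\kappa\le1$.

**(W) Weakness.** $|(\Sigma^{1/2}+\delta I)^{-1}\xi_i(s)|\le\delta$ for all $i$ and $s$.

**(M) Margin.** $K$ contains the ball of radius $\kappa$ about $\mu$, and $\Gamma(B)$ is nonempty whenever $\|B-\Sigma^{1/2}\|\le\kappa$.

If $|\xi_i(s)|\le\eta$ for all $i$ and $s$, then (W) holds with $\delta=\sqrt\eta$. It also holds with $\delta=\eta/\sqrt\lambda$, where $\lambda$ is the smallest positive eigenvalue of $\Sigma$, since every $\xi_i(s)$ lies in the range of $\Sigma$. Hence $\delta=O(k^{-1/2})$ when the covariates have comparable strength, in the sense that $\eta=O(k^{-1/2})$ and $\lambda$ stays away from zero.

Condition (M) keeps the tables away from the boundary of feasibility. Section 3.3 makes it explicit for Design E. In either design it holds for some $\kappa$ if $K$ contains a ball about $\mu$ of radius greater than $\sqrt{\pi d/2}\,\|\Sigma^{1/2}\|$. Indeed, we can then take $E(V\mid G)=\mu+d\,BG/(|G|\,E|G|)$, because $E|G|\ge\sqrt{2d/\pi}$.

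**Theorem 1.** *There is a constant $C$, depending only on $d$, with the following property. Suppose that $S_1,\dots,S_k$ are mutually independent, that (W) and (M) hold, and that $\delta\le\kappa^2/C$. Then every distribution in $\Pi$ is within $C\delta/\kappa^2$ of a distribution in $\Gamma(\Sigma^{1/2})$, and every distribution in $\Gamma(\Sigma^{1/2})$ is within $C\delta/\kappa^2$ of a distribution in $\Pi$.*

*In particular, the sharp bounds on the $PNS$ differ from the Gaussian bounds by at most $C\delta/\kappa^2$. In Design EO, the same holds for the $PN$ and the $PS$, with the error divided by $P(x,y)$ and $P(x',y')$, respectively.*

The error does not otherwise depend on $k$, on the numbers of levels, or on the distributions of the covariates. Up to this error, no method can extract more from the tables than is contained in $(\mu,\Sigma)$.

**Proposition 2.** *The order $\delta$ cannot be improved. In Design E there are tables that satisfy (M) with fixed $\kappa$ and (W) with $\delta=O(k^{-1/2})$, for which the sharp lower bound on the $PNS$ exceeds the Gaussian lower bound by at least $ck^{-1/2}$, for some $c>0$ and all large $k$.*

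Theorem 1 also gives a rule for covariate selection, since each covariate contributes one term to $\Sigma$. If two sets of covariates have matrices $\Sigma'\preceq\Sigma$, then the Gaussian bounds for $\Sigma$ are at least as narrow. To check this, write $\Sigma'^{1/2}=\Sigma^{1/2}Q$ with $\|Q\|\le1$. Then replace $G$ in (2) by $Q^\top G+(I-Q^\top Q)^{1/2}G'$, where $G'$ is an independent standard normal vector.

### 3.3 Closed-form bounds in a randomized experiment

In Design E, put $p=P(y_x)$, $q=P(y_{x'})$ and $\Delta=p-q$. Let $a$ and $b$ be the rows of $\Sigma^{1/2}$, and let $\sigma_-=|a-b|$ and $\sigma_+=|a+b|$. That is,

$$\sigma_\mp^2=\sum_{i=1}^k \operatorname{var}\{P(y_x\mid S_i)\mp P(y_{x'}\mid S_i)\}.$$

We need the Gaussian isoperimetric function $\psi(t)=\phi(\Phi^{-1}(t))$, with $\psi(0)=\psi(1)=0$. It is strictly concave and symmetric about $1/2$. Define

$$\ell(p,q,\sigma)=\min\{t\ge\max(0,p-q):\ \psi(t)+\psi(t-p+q)\ge\sigma\}.$$

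**Theorem 2.** *Suppose that $|a|<\psi(p)$ and $|b|<\psi(q)$. Then (M) holds with*

$$\kappa=\min\{\psi(p)-|a|,\ \psi(q)-|b|,\ p,\ 1-p,\ q,\ 1-q\},$$

*and the Gaussian bounds $L_G$ and $U_G$ on the $PNS$ have the following properties.*

*(1) They satisfy*

$$\ell(p,q,\sigma_-)\le L_G\le U_G\le p-\ell(p,1-q,\sigma_+). \tag{3}$$

*(2) If $\det\Sigma=0$, the two outer inequalities are equalities.*

*(3) Suppose that $\sigma_->\psi(|\Delta|)$. Write $\ell=\ell(p,q,\sigma_-)$, $\alpha=p-\ell$, $\beta=1-q-\ell$ and*

$$c=\frac{\Sigma_{11}-\Sigma_{12}}{\sigma_-},\quad c_0=\frac{\beta\psi(\ell)+\alpha\psi(\ell-\Delta)}{\alpha+\beta},\quad c_+=\psi(p),\quad c_-=\sigma_--\psi(q).$$

*Then $L_G=\ell$ whenever*

$$\frac{\sqrt{\det\Sigma}}{\sigma_-}\le(\alpha+\beta)\,\psi\!\left(\frac{\alpha}{\alpha+\beta}\right)\min\left\{\frac{c_+-c}{c_+-c_0},\ \frac{c-c_-}{c_0-c_-}\right\}. \tag{4}$$

*The right-hand side of (4) is positive.*

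*(4) In all cases, $L_G$ is the maximum of the concave function*

$$u_0p+u^\top a+v_0q+v^\top b-E\max\{0,\ A_1-1,\ A_0,\ A_1+A_0\} \tag{5}$$

*over $u_0,v_0\in\mathbb R$ and $u,v\in\mathbb R^2$, where $A_1=u_0+u^\top G$ and $A_0=v_0+v^\top G$.*

*Parts (3) and (4) apply to $p-U_G$ after replacing $(q,b)$ by $(1-q,-b)$.*

Thus effect modification, measured by $\sigma_-$, raises the closed-form lower bound above the Tian-Pearl bound exactly when $\sigma_->\psi(|\Delta|)$. Prognostic information, measured by $\sigma_+$, lowers the upper bound in the same way. The case $\det\Sigma=0$ includes covariates that do not modify the risk difference.

It is instructive to compare (3) with a bound based on explained variance, in the manner of Ding et al. (2019). Bessel's inequality gives $\operatorname{var}(Y_x-Y_{x'})\ge\sigma_-^2$, that is,

$$PNS\ge(\Delta+\Delta^2+\sigma_-^2)/2. \tag{6}$$

When $\Delta=0$, this bound is quadratic in $\sigma_-$. In contrast, $\psi(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$, so the lower bound in (3) is asymptotic to $\sigma_-/\sqrt{8\log(1/\sigma_-)}$ as $\sigma_-\to0$.

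The bounds (3) have a version with no approximation error. Let

$$D=\sum_i\{P(y_x\mid S_i)-P(y_{x'}\mid S_i)-\Delta\},$$

and let $J_D(t)$ be the integral of the quantile function of $D$ over $(1-t,1)$. The tables give $E\{D(Y_x-Y_{x'})\}=\sigma_-^2$. The difference $Y_x-Y_{x'}$ equals $1$ with probability $PNS$ and $-1$ with probability $PNS-\Delta$. Therefore

$$J_D(PNS)+J_{-D}(PNS-\Delta)\ge\sigma_-^2. \tag{7}$$

Inequality (7) holds for every $k$ and needs only the distribution of $D$. Independence is one way of knowing that distribution. In particular, the no-prevention assumption $P(y'_x,y_{x'})=0$ requires $\Delta\ge0$ and $\sigma_-^2\le J_D(\Delta)$.

### 3.4 Strong covariates and dependent covariates

The assumptions of Theorem 1 can be relaxed in two ways.

First, let $S_0$ collect covariates that are strong or dependent on each other. Suppose that $S_0$ has a known distribution and is independent of $(S_1,\dots,S_k)$. The tables that involve $S_0$ confine the function $E(V\mid S_0)$ to a known convex set $\mathcal A$, whose members all have mean $\mu$. We add the constraint $E(V\mid S_0)\in\mathcal A$ to the definitions of both $\Pi$ and $\Gamma(B)$, with $G$ independent of $S_0$. In (M), we now require that, for some $\mu^\circ\in\mathcal A$, the set $K$ contain the ball of radius $\kappa$ about $\mu^\circ(s)$ for every level $s$ of $S_0$.

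Second, let each $S_i$, $i\ge1$, be a block of dependent covariates with a known joint distribution, and suppose that only the tables of its components are reported. The blocks are mutually independent. We define $\xi_i$ as the least-squares projection of $V-\mu$ on sums of functions of single components of $S_i$. It can be calculated from the tables and the distribution of the block.

**Theorem 3.** *With these definitions, Theorem 1 holds with a constant that again depends only on $d$.*

## 4 Example

Consider a randomized experiment with $k$ independent covariates, each equal to $\pm1$ with probability $1/2$. Suppose that

$$P(y_x\mid S_i=s)=0.55+\varepsilon s,\qquad P(y_{x'}\mid S_i=s)=0.45-\varepsilon s,$$

with $\varepsilon\le0.05$. No table has a negative risk difference. The Tian-Pearl bounds on the $PNS$ are $[0.10,0.55]$. Every single-table stratified bound is the same interval, and by Proposition 1 so is the sharp bound that ignores independence.

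Here $\sigma_-=2\varepsilon\sqrt k$ and $\det\Sigma=0$, so Theorem 2 gives the Gaussian bounds exactly. We can also find the sharp lower bound. Let $t$ be the smallest value of the $PNS$ allowed by (7). Assign type $(1,0)$ to the upper tail of $\sum_iS_i$ of probability $t$, and type $(0,1)$ to the lower tail of probability $t-0.1$, breaking ties at random. Divide the other subjects at random and equally between $(1,1)$ and $(0,0)$. By symmetry among the covariates, this population reproduces every table. Hence (7) is sharp in the settings of Table 1.

Table 1: Lower Bounds on the $PNS$

| $k$ | $\varepsilon$ | $\sigma_-$ | Best single table | Bound (6) | Gaussian | Sharp |
|---|---|---|---|---|---|---|
| 9 | 0.050 | 0.3 | 0.100 | 0.100 | 0.137 | 0.142 |
| 25 | 0.030 | 0.3 | 0.100 | 0.100 | 0.137 | 0.138 |
| 100 | 0.015 | 0.3 | 0.100 | 0.100 | 0.137 | 0.137 |
| 25 | 0.050 | 0.5 | 0.100 | 0.180 | 0.222 | 0.222 |

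Table 1 shows the following.

(1) The first three rows have the same $(\mu,\Sigma)$. Their sharp bounds approach the common Gaussian bound, which is already close for $k=9$.

(2) In every row the sharp bound exceeds $\Delta=0.1$, so no-prevention is refuted. In the last row, the exposure prevents the outcome in at least $12\%$ of the population.

(3) Replacing $Y_{x'}$ by $1-Y_{x'}$ gives purely prognostic covariates, with risk $0.55+\varepsilon s$ in both arms. For the last row, the sharp upper bound is then $0.55-0.222=0.328$, whereas every single table gives $0.45$.

## 5 Conclusion

Stratifying by one covariate at a time can be informative about the probabilities of causation even when no single stratification is. For weak independent covariates, and under a margin condition, we showed that the sharp bounds are determined by $(\mu,\Sigma)$ up to an error of optimal order. For randomized experiments we reduced the Gaussian bounds to a concave maximization in six variables, and gave conditions under which they have a closed form.

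Our results concern population probabilities and do not account for sampling error. We have not evaluated the constant in Theorem 1, so (7) should be used when a guaranteed bound is needed for a given $k$. The behavior of the sharp bounds when the margin vanishes remains open.

## Appendix

Throughout, $C$ denotes constants that depend only on $d$. We work in the setting of Theorem 3. Theorem 1 is the case in which $S_0$ is constant and each block is a single covariate.

### A.1 Preparatory results

We use the following consequence of Raič (2018, inequality (3.5)) and Kantorovich-Rubinstein duality. Let $Z$ be a sum of independent centered vectors of norm at most $\delta$, with $\operatorname{cov}(Z)=I$. Then $Z$ can be coupled with $G$ so that

$$E|Z-G|\le(11.1+0.83\log d)\,d\,\delta. \tag{8}$$

**Lemma 1.** *Assume (M). If $\pi\in\Gamma(B_1)$ and $\|B_2-\Sigma^{1/2}\|\le\kappa/2$, then $\pi$ is within $2\|B_1-B_2\|/\kappa$ of a distribution in $\Gamma(B_2)$.*

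*Proof.* Let $e=\|B_1-B_2\|>0$ and $B_3=B_2+\kappa(B_2-B_1)/(2e)$. By (M), there is $\pi_3\in\Gamma(B_3)$. We have $B_2=(1-w)B_1+wB_3$ with $w=2e/(2e+\kappa)$. Mixing the two joint distributions gives $(1-w)\pi+w\pi_3\in\Gamma(B_2)$. ∎

The next lemma corrects all the tables at once with a bounded function. An additive correction would not do, since its size can grow with $k$. The construction is a variant of the complex Riesz products of Salem and Zygmund (1947).

**Lemma 2.** *Let $r_i=r_i(S_i)$ be centered real variables with $|r_i|\le\rho$ and $\sum_iE(r_i^2)\le\rho^2$. There is a centered function $h(S_1,\dots,S_k)$ with $|h|\le3\rho$ and $E(h\mid S_i)=r_i$ for all $i$.*

*Proof.* By scaling, let $\rho=1$. The intermediate value theorem gives $c_i\in(0,1/2]$ such that

$$2c_i=E\sqrt{1-c_i^2r_i^2}.$$

Denote this common value by $n_i$, and put $\omega_i=\arcsin(c_ir_i)$. Then $E(\sin\omega_i)=0$ and $E(\cos\omega_i)=n_i$. Define

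$$h=\frac{2\sin(\omega_1+\dots+\omega_k)}{n_1\cdots n_k}.$$

Writing the sine as the imaginary part of a product and using independence, we obtain $E(h\mid S_i)=2\sin(\omega_i)/n_i=r_i$. Moreover, $n_i\ge1-E(r_i^2)/4$. Hence $n_1\cdots n_k\ge3/4$ and $|h|\le8/3$. ∎

Let $\phi_d$ be the density of $G$. Let $\|\partial^jf\|_1$ be the sum of the $L^1$ norms of the partial derivatives of $f$ of order $j$. The proof of the next lemma follows the classical method of compositions.

**Lemma 3.** *Let $W$ be a finite sum of independent centered vectors of norm at most $\delta\le1/C$, with $\|\operatorname{cov}(W)-I\|\le\delta$. Let $f$ be the density of $W+\sqrt\delta\,G'$, where $G'$ is an independent standard normal vector. Then*

$$\|f-\phi_d\|_1+\|\partial(f-\phi_d)\|_1\le C\delta,\qquad\|\partial^2f\|_1\le C.$$

*Proof.* Assign each summand independently and uniformly to one of three groups, and let $\Lambda_l$ be the covariance of the sum in group $l$. The squared Frobenius norms of the covariances of the summands add up to at most $\delta^2\operatorname{tr}\operatorname{cov}(W)$. So the expected squared Frobenius norm of $\Lambda_l-\operatorname{cov}(W)/3$ is at most $C\delta^2$. For small $\delta$, we can therefore fix a partition with $I/4\preceq\Lambda_l\preceq I/2$ for $l=1,2,3$.

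Write the distribution of the $l$th sum as $\gamma_l+\nu_l$, where $\gamma_l=N(0,\Lambda_l)$. The signed measure $\nu_l$ has total variation norm at most 2. Apply (8) to the standardized sum, and use $\|g(\cdot-z)-g(\cdot-z')\|_1\le|z-z'|\,\|\partial g\|_1$. This gives, for smooth $g$,

$$\|\nu_l*g\|_1\le C\delta\,\|\partial g\|_1. \tag{9}$$

Let $g_\delta$ be the $N(0,\delta I)$ density, and expand

$$f=g_\delta*(\gamma_1+\nu_1)*(\gamma_2+\nu_2)*(\gamma_3+\nu_3)$$

into eight terms. We bound their derivatives of order $j\le2$.

The term with no $\nu_l$ is the $N(0,\operatorname{cov}(W)+\delta I)$ density. Its derivatives are within $C\delta$ of those of $\phi_d$ in $L^1$.

Six terms contain both some $\gamma_m$ and some $\nu_l$. Put the derivatives on $\gamma_m$ and apply (9) to $\nu_l$. Each of these terms contributes at most $C\delta$.

For the last term, three applications of (9) give

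$$\|\partial^j(\nu_1*\nu_2*\nu_3*g_\delta)\|_1\le C\delta^3\|\partial^{j+3}g_\delta\|_1\le C\delta^{(3-j)/2}.$$

Adding the terms proves the lemma. ∎

### A.2 Proof of Theorems 1 and 3

Put $H=\Sigma^{1/2}+\delta I$ and $Z_i=H^{-1}\xi_i(S_i)$. By (W), $|Z_i|\le\delta$. Also,

$$\sum_i\operatorname{cov}(Z_i)=H^{-1}\Sigma H^{-1}\preceq I.$$

We add finitely many auxiliary centered vectors of norm at most $\delta$, independent of each other and of the covariates, so that the total sum $Z$ has covariance $I$. Random signs times short eigenvectors of $I-H^{-1}\Sigma H^{-1}$ will do. Since $|V|\le\sqrt d$ and $\Gamma(\Sigma^{1/2})$ is nonempty, we have $\|\Sigma^{1/2}\|\le\sqrt d$.

**From $\Pi$ to $\Gamma$.** Take a population with type distribution $\pi\in\Pi$, and let the auxiliary vectors be independent of it. The tables give $E\{V\xi_i(S_i)^\top\}=E\{\xi_i(S_i)\xi_i(S_i)^\top\}$. For blocks, this is the defining property of the projection. Hence

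$$E(VZ^\top)=\Sigma H^{-1}.$$

This matrix is within $\delta$ of $\Sigma^{1/2}$, because $0\le\sigma-\sigma^2/(\sigma+\delta)\le\delta$ for $\sigma\ge0$.

Generate $G$ from $Z$ by the coupling (8), using independent randomization. Then $G$ is independent of $S_0$, and $B_1=E(VG^\top)$ is within $C\delta$ of $\Sigma^{1/2}$. Since $\pi\in\Gamma(B_1)$, Lemma 1 shows that $\pi$ is within $C\delta/\kappa$ of a distribution in $\Gamma(\Sigma^{1/2})$.

**From $\Gamma$ to $\Pi$.** Let $\pi\in\Gamma(\Sigma^{1/2})$. We build one population whose tables are slightly too strong and contain small errors. We then mix in a second population that cancels both defects.

Set $\theta=C_0\delta/\kappa$, where $C_0$ is the constant in (12) below. That constant depends only on $d$, and not on $\theta$. Let $B_2=H/(1-\theta)$. If $\delta/\kappa^2$ is sufficiently small, then $\theta\le1/2$ and

$$\|B_2-\Sigma^{1/2}\|\le2(\theta\sqrt d+\delta)\le\kappa/2.$$

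By Lemma 1, there is $\pi'\in\Gamma(B_2)$ within $C\delta/\kappa^2$ of $\pi$. Fix a joint distribution of $(R,S_0,G)$ that realizes $\pi'$. Under it, let $Q(\cdot\mid s,g)$ be the conditional distribution of $R$ given $S_0=s$ and $G=g$. Let $\mu'=E(V\mid S_0)\in\mathcal A$ and $m(g)=E(V\mid G=g)$. Then $|m|\le\sqrt d$ and

$$\int m(g)g^\top\phi_d(g)\,dg=B_2.$$

*The first population.* Draw the covariates from their given distribution, and draw $R$ from $Q(\cdot\mid S_0,Z+\sqrt\delta\,G')$. Write $E_1$ for expectation in this population. By Lemma 3, its type distribution is within $C\delta$ of $\pi'$, and

$$|E_1(V\mid S_0)-\mu'(S_0)|\le C\delta. \tag{10}$$

For $i\ge1$, let $f_i$ be the density of $Z-Z_i+\sqrt\delta\,G'$. Then

$$E_1(V\mid S_i)=M_i(Z_i),\qquad M_i(z)=\int m(g)f_i(g-z)\,dg.$$

Lemma 3 applies to $Z-Z_i$, whose covariance is within $\delta^2$ of $I$. Since $-\nabla\phi_d(g)=g\phi_d(g)$, the Jacobian of $M_i$ at zero is within $C\delta$ of $B_2$. The second derivatives of $M_i$ are bounded by $C$. Therefore, for $|z|\le\delta$,

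$$M_i(z)=M_i(0)+B_2z+e_i(z),\qquad|e_i(z)|\le C\delta|z|.$$

Put $r_i=e_i(Z_i)-E\{e_i(Z_i)\}$. As $B_2Z_i=\xi_i(S_i)/(1-\theta)$, we obtain

$$E_1(V\mid S_i)=E_1(V)+\frac{\xi_i(S_i)}{1-\theta}+r_i. \tag{11}$$

Here $|r_i|\le C\delta^2$, and $\sum_iE|r_i|^2\le C\delta^2\sum_iE|Z_i|^2\le C\delta^2$.

Applying Lemma 2 to each coordinate gives a centered $\tilde h(S_1,\dots,S_k)$ with $|\tilde h|\le C\delta$ and $E(\tilde h\mid S_i)=r_i$. Let

$$h=\tilde h+E_1(V\mid S_0)-\mu'(S_0).$$

By (10), (11) and independence,

$$|h|\le C_0\delta,\qquad E_1(V-h\mid S_0)=\mu'(S_0),\qquad E_1(V-h\mid S_i)=\mu+\frac{\xi_i(S_i)}{1-\theta}. \tag{12}$$

*The second population.* Since $|h|/\theta\le\kappa$, condition (M) shows that

$$\mu^\circ(S_0)-\frac{1-\theta}{\theta}\,h$$

always lies in $K$. Hence there is a population, with the same covariate distribution, in which this vector is the conditional mean of $V$ given all the covariates.

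*The mixture.* Mix the two populations with weights $1-\theta$ and $\theta$. The covariate distribution is unchanged. By (12),

$$E(V\mid S_0)=(1-\theta)\mu'+\theta\mu^\circ\in\mathcal A,\qquad E(V\mid S_i)=\mu+\xi_i(S_i).$$

Thus every table is reproduced exactly. For a block, the second equality gives the correct projection, and hence the correct table for each component. The type distribution of the mixture belongs to $\Pi$, and its distance from $\pi$ is at most $C\delta/\kappa^2+C\delta+\theta\le C\delta/\kappa^2$. ∎

### A.3 Proof of Theorem 2

For an event $F$ of probability $t$, call $E(G1_F)$ its *moment*. For any unit vector $e$, the quantity $e^\top E(G1_F)$ is largest when $F$ is the upper tail of $e^\top G$. Hence

$$|E(G1_F)|\le\psi(t). \tag{13}$$

Every vector in this ball is attained, by mixing a half-space with an event independent of $G$. Taking $Y_x$ and $Y_{x'}$ conditionally independent given $G$, we see that (2) is feasible exactly when the rows of $B$ have norms at most $\psi(p)$ and $\psi(q)$. Since $K=[0,1]^2$, the stated value of $\kappa$ satisfies (M).

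Replacing $Y_{x'}$ by $1-Y_{x'}$ changes $(q,b)$ to $(1-q,-b)$ and the $PNS$ to $p-PNS$. So it suffices to treat the lower bound.

**Part (1).** If $PNS=t$, the types $(1,0)$ and $(0,1)$ have probabilities $t$ and $t-\Delta$. Their moments differ by $a-b$. By (13), $\sigma_-\le\psi(t)+\psi(t-\Delta)$.

**Part (3).** The function $\psi(t)+\psi(t-\Delta)$ equals $\psi(|\Delta|)<\sigma_-$ at $t=\max(0,\Delta)$. At $t=\min(p,1-q)$, it equals $\psi(p)+\psi(q)>|a|+|b|\ge\sigma_-$. Hence $\psi(\ell)+\psi(\ell-\Delta)=\sigma_-$, and $\alpha,\beta>0$.

Let $e=(a-b)/\sigma_-$. Assign type $(1,0)$ to the upper tail of $e^\top G$ of probability $\ell$, and type $(0,1)$ to the lower tail of probability $\ell-\Delta$. Then $E\{G(Y_x-Y_{x'})\}=a-b$. The remaining slab has probability $\alpha+\beta$. We must divide it between $(1,1)$ and $(0,0)$, with probabilities $\alpha$ and $\beta$, so that $E(GY_x)=a$.

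Use coordinates along $e$ and an orthogonal unit vector $e^\perp$. The following divisions are available.

- Placing $(1,1)$ at the top of the slab gives $E(GY_x)=(c_+,0)$.
- Placing it at the bottom gives $E(GY_{x'})=(-\psi(q),0)$, and so $E(GY_x)=(c_-,0)$.
- Placing it according to an upper or lower tail of $(e^\perp)^\top G$ gives $E(GY_x)=\bigl(c_0,\ \pm(\alpha+\beta)\psi(\alpha/(\alpha+\beta))\bigr)$.

The first two divisions uniquely maximize and minimize the first coordinate, so $c_-<c_0<c_+$. By mixing, we attain the whole quadrilateral spanned by these four points.

The coordinates of $a$ are $(c,\pm\sqrt{\det\Sigma}/\sigma_-)$, and (4) says exactly that this point lies in the quadrilateral. Finally, $c\le|a|<c_+$ and $c=\sigma_-+e^\top b\ge\sigma_--|b|>c_-$. Thus the right-hand side of (4) is positive.

**Part (2).** If $\sigma_->\psi(|\Delta|)$, part (3) applies. Otherwise $\ell=\max(0,\Delta)$, and by exchanging the arms we may assume $\Delta\ge0$. Since $\det\Sigma=0$, the vectors $a$ and $b$ are multiples of one unit vector $e$. We treat them as scalars and use only $e^\top G$.

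We need types $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $(t_1,t_2,t_3)=(q,\Delta,1-p)$ and moments $(b,\,a-b,\,-a)$. This vector of moments lies in the polygon

$$\{m:\ m_1+m_2+m_3=0,\ \ |m_j|\le\psi(t_j)\text{ for }j=1,2,3\}.$$

At an extreme point of the polygon, two of the three bounds are attained. If the two types have positive probabilities, their moments have opposite signs, because strict concavity gives $\psi(t_i)+\psi(t_j)>\psi(t_i+t_j)=\psi(1-t_i-t_j)$. If one has probability zero, its sign is immaterial. In either case, the extreme point is attained by placing one type in the upper tail of $e^\top G$ and the other in the lower tail. Mixing gives the whole polygon, so $L_G=\Delta$.

**Part (4).** Minimizing pointwise over the four types, the minimum of $PNS-E(A_1Y_x+A_0Y_{x'})$ over all joint distributions of $(R,G)$ is

$$-E\max\{0,\ A_1-1,\ A_0,\ A_1+A_0\}.$$

Hence (5) never exceeds $L_G$. As a function of $(p,a,q,b)$, the value $L_G$ is convex, and it is finite in a neighborhood of the data. It therefore has a subgradient $(u_0,u,v_0,v)$ there. For this choice, the minimum above equals $L_G-u_0p-u^\top a-v_0q-v^\top b$, so (5) equals $L_G$. ∎

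### A.4 Proof of Proposition 2

Let $S_1,\dots,S_k$ be independent copies of a real variable with finitely many values, mean zero, variance one and third moment $\tau>0$, whose distribution is not a lattice distribution. Take $p=5/8$, $q=3/8$, $\sigma=\psi(1/2)+\psi(1/4)$ and

$$\xi_i(s)=\frac{\sigma s}{2\sqrt k}\,(1,-1)^\top.$$

Then $\Sigma$ has rank one and does not depend on $k$, and (W) holds with $\delta=O(k^{-1/2})$. Strict concavity gives $|a|=|b|=\sigma/2<\psi(3/8)=\psi(5/8)$. By Theorem 2, (M) holds and $L_G=1/2$. By Theorem 1, $\Pi$ is nonempty for large $k$.

Let $W=k^{-1/2}\sum_iS_i$ and $z=\Phi^{-1}(3/4)>0$. Every compatible population satisfies

$$\sigma=E\{W(Y_x-Y_{x'})\}\le E(W^+)+z(PNS-1/4)+E(-W-z)^+. \tag{14}$$

The Edgeworth expansion for non-lattice distributions (Feller, 1971, Section XVI.4, Theorem 1) states that

$$\sqrt k\,\{P(W>w)-1+\Phi(w)\}\to\tau(w^2-1)\phi(w)/6.$$

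By the nonuniform Berry-Esseen inequality (Nagaev, 1965), the left-hand side is bounded in absolute value by a constant times $(1+|w|^3)^{-1}$. We may therefore integrate the limit over $w$. Applying this to $W$ and to $-W$ gives

$$E(W^+)=\psi(1/2)+o(k^{-1/2}),$$

$$E(-W-z)^+=\psi(1/4)-\frac z4-\frac{\tau z\phi(z)}{6\sqrt k}+o(k^{-1/2}).$$

Substituting in (14), we obtain

$$PNS\ge\frac12+\frac{\tau\phi(z)}{6\sqrt k}-o(k^{-1/2}).\qquad∎$$
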